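# Survivorship robust high dimensional alpha test for linear factor pricing models with common volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** High dimensional alpha tests are often applied to the securities that survive the whole sample period. We ask whether zero alpha can be tested on such a panel when the survival rule is unknown and the failures are unobserved. Survival may depend in any increasing way on a security's own path of cumulative returns. The errors are weakly correlated normal variables multiplied by a common volatility $v_t$. If $v_t$ is constant, survivorship over $T$ periods can imitate alphas equal to any positive multiple of $\sqrt{\log T/T}$. Heavy tails remove this obstacle. When $v_t^2$ is not an affine function of the factors, we construct max-type, sum-type and Cauchy combination tests with the correct asymptotic size under every such rule. We assume bounded factors, moment conditions on $v_t$, a universe of polynomial size, and an expected number of survivors of at least $T^{1+\epsilon}$ (and at most $T^{2-\epsilon}$ for the last two tests). Without factors, the information about alpha that remains is $E(v_t^{-2})-1/E(v_t^2)$ per period. For uncorrelated errors, no survivorship robust test improves on the worst-case detection boundary of the max-type test or the worst-case local power of the sum-type test.

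## 1 Introduction

A linear factor pricing model explains expected excess returns by exposures to a few traded factors. What it leaves unexplained is the intercept, or alpha, of each security. Testing that all alphas vanish is therefore the standard check of such a model.

The test of Gibbons et al. (1989) needs fewer securities than periods. For larger cross-sections, Pesaran and Yamagata (2024) proposed a sum-type test for dense alternatives, and Feng, Lan, Liu and Ma (2022) proposed a max-type test for sparse ones. For heavy-tailed errors, Liu et al. (2023) based a sum-type test on spatial signs. Zhao, Feng, Wang and Wang (2024) added a max-type test based on the spatial median and combined the two, aiming at robustness to both tails and sparsity. Later work treats conditional factor models (Zhao and Wang, 2026), $L_q$-norms (Zhao, Ma and Feng, 2026) and strongly dependent errors (Massacci et al., 2025). Inverse-norm weighting gives a further gain in efficiency (Yan et al., 2025; Zhao, Sun and Feng, 2026).

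The theory of these procedures takes the panel as given. In applications the panel depends on the returns. Zhao et al. (2024), for example, study the 374 securities that stayed in the S&P 500 from January 2005 to November 2018. Conditioning on survival is known to distort measured performance (Brown et al., 1992; Carhart et al., 2002). The usual corrections for attrition model the exit process and use data on the failures (ter Horst et al., 2001; Linnainmaa, 2013).

This raises a question that, to our knowledge, has not been studied. *Can alpha be tested from the survivors alone, without a model for survival, and at what cost?* We show that the answer depends on the common scale $v_t$ in the error model of Zhao et al. (2024), the variable that produces the heavy tails. An alpha shifts the return by the same amount at every date. Selection on cumulative performance shifts it in proportion to $v_t^2$. When $v_t$ varies, the two effects can be separated.

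Several ingredients of this idea have precedents. Brown et al. (1995) computed the drift that survival adds to a diffusion, which scales with its variance. Regressing estimates on their variances is a known approximate correction for publication bias (Moreno et al., 2009; Stanley and Doucouliagos, 2014). Andrews and Kasy (2019) identify publication rules from variation in standard errors, and Rigobon (2003) uses heteroskedasticity to identify simultaneous equations. Selective inference uses the information that a selection leaves untouched (Fithian et al., 2014; Rasines and Young, 2023), but it requires a known rule or a part of the data hidden from the rule. Here the rule is unknown, differs across securities and sees the entire path.

This paper makes three contributions, under the conditions listed in Sections 2 and 3.

1. We bound the survivorship bias of any linear statistic, over all monotone rules, by its largest correlation with a cumulative return. The bound holds in finite samples and is sharp up to logarithmic factors when at most half of the securities survive.
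2. We construct max-type and sum-type statistics that have independent Gumbel and normal null limits under every monotone rule. They require no knowledge of the rule, the volatilities or the number of failures. We also obtain simultaneous confidence intervals for the survivors' alphas.
3. We determine the asymptotic cost of survivorship, including its constant, for uncorrelated errors. With multivariate $t_\nu$ errors ($\nu>2$) and no factors, the fraction $2/\nu$ of the information remains. With normal errors none remains at the usual scale.

Section 2 introduces the max-type test and Section 3 the sum-type and combination tests. Section 4 proves optimality and compares efficiencies. Section 5 concludes, and the Appendix contains the proofs.

**Notations.** For vectors, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, sum and maximum norms. For matrices, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\circ$ is the entrywise product. The standard normal density, distribution function and upper $\gamma$-quantile are $\phi$, $\Phi$ and $z_\gamma$, and $G(x)=\exp(-\pi^{-1/2}e^{-x/2})$. Limits are taken as $T\to\infty$. We write $a\prec b$ if $a=O_p(T^\eta b)$ for every $\eta>0$. Positive constants $c,C$ may change from line to line.

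## 2 Survivorship robust max-type test procedure

Consider a universe of $N$ securities with returns
$$
Y_{it}=\alpha_i+\beta_i^\top f_t+\varepsilon_{it},\qquad \varepsilon_{it}=d_iv_tW_{it},\qquad i\le N,\ t\le T. \tag{1}
$$
The $\alpha_i$ and $\beta_i\in\mathbb R^p$ are nonrandom and may change with $T$. Let $S_{it}=\sum_{s\le t}Y_{is}$. The survival indicator of security $i$ is
$$
I_i=\mathbb 1\{U_i\le q_i(S_{i1},\dots,S_{iT})\}, \tag{2}
$$
where the $U_i$ are independent and uniform on $[0,1]$. We observe the factors and the returns of the survivors $\mathcal S=\{i:I_i=1\}$, and we want to test $H_0:\alpha=0$.

Write $n=|\mathcal S|$. Let $\bar q_i$ be the probability that $I_i=1$ given the path $(f_t,v_t)_{t\le T}$, and let $\bar n=\sum_i\bar q_i$. We impose the following conditions, for some constants $K>1$ and $\epsilon>0$.

- **(C1)** The process $(f_t,v_t)$ is strictly stationary and ergodic, with a law that does not depend on $T$. Moreover $\|f_t\|\le K$, $v_t>0$, $E(v_t^{2+\epsilon})<\infty$, and $E(v_t^{-j})<\infty$ for all $j\ge1$.
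- **(C2)** The vectors $(W_{1t},\dots,W_{Nt})^\top$ are i.i.d. $N(0,\mathbf R)$, where $\mathbf R$ is a correlation matrix. Its eigenvalues and the $d_i$ lie in $[K^{-1},K]$. The arrays $W$, $U$ and $(f,v)$ are mutually independent.
- **(C3)** Each $q_i:\mathbb R^T\to[0,1]$ is measurable and nondecreasing in every argument. It may depend on $T$ and, measurably, on the whole path $(f_t,v_t)_{t\le T}$. Moreover $N\le T^K$ and $P(\bar n\ge T^{1+\epsilon})\to1$.
- **(C4)** The constant $1$, the components of $f_t$, and $v_t^2$ are linearly independent random variables.

**Remark 2.1.** Conditions (C1) and (C2) cover the multivariate normal, $t_3$ and normal mixture errors simulated by Zhao et al. (2024), but not their independent component model. The volatility may be serially dependent and may depend on the factors. Condition (C3) covers delisting at a moving barrier, periodic performance reviews, and exit hazards that fall as cumulative performance rises. The fraction of survivors may tend to zero. If $v_t$ is independent of $f_t$ and $\operatorname{var}(f_t)$ is nonsingular, (C4) says that $v_t$ is not constant.

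We first measure the effect of survival on a linear statistic. Let $W_i=(W_{i1},\dots,W_{iT})^\top$ and $\Lambda_s=\sum_{t\le s}v_t^2$, and define
$$
e_s=\Lambda_s^{-1/2}(v_1,\dots,v_s,0,\dots,0)^\top,\qquad \delta(x)=\max_{s\le T}|e_s^\top x|,\qquad \kappa^2=1+\tfrac14\log(\Lambda_T/v_1^2).
$$
For a unit vector $u$, $\delta(u)$ is the largest absolute correlation of $u^\top W_i$ with a cumulative return $S_{is}$, given $(f,v)$.

**Proposition 2.1.** *Assume (C2) and condition on $(f,v)$. Let $u$ be a unit vector and $X_i=u^\top W_i$.*

*(i) For every nondecreasing rule $q_i$ with $\bar q_i>0$,*
$$|E(X_i\mid I_i=1)|\le\kappa\,\delta(u)\sqrt{2\log(1/\bar q_i)}.$$

*(ii) For every $q\in(0,1)$ there is a nondecreasing rule with $\bar q_i=q$ for which*
$$|E(X_i\mid I_i=1)|=\delta(u)\phi(z_q)/q,\qquad E(X_i^2\mid I_i=1)=1+\delta(u)^2z_q\phi(z_q)/q.$$

Without factors, the leading terms of the least-squares, spatial median and inverse-norm estimators weight date $t$ by $v_t^{-j}$, with $j=0,1,2$. For these weights,
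$$e_T^\top u\to E(v_t^{2-j})/\{E(v_t^2)E(v_t^{2-2j})\}^{1/2},$$
which equals $1$, $0.80$ and $0.58$ for $t_3$ errors. Each can therefore have a bias of the order of its standard error. By part (ii), a sum of $n$ squares can move up or down by a multiple of $n$, while its null standard deviation is of order $\sqrt n$.

For a statistic $\sum_ta_tY_{it}$, the correlation with $S_{is}$ is proportional to $\sum_{t\le s}a_tv_t^2$. We want these partial sums to stay small while $\sum_ta_t$ grows like $T$. This is impossible for constant $v_t$. Otherwise it can be done by giving positive weight to calm dates and negative weight to nearby turbulent ones.

Choose integers $m\to\infty$ with $m=O(\log T)$. Let $T_0$ be the smallest integer such that $T_0\ge T/m$ and $m$ divides $T_1=T-T_0$. Split $\mathcal T=\{T_0+1,\dots,T\}$ into consecutive blocks $B$ of length $m$, with indicator vectors $\mathbf 1_B$. The procedure uses only the dates in $\mathcal T$, and $\mathbf F$ is the factor matrix for these dates.

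(i) Regress each survivor's returns on $(1,f_t)$ by least squares. With residuals $\hat\varepsilon_{it}$, set
$$
\hat v_t^2=\frac1n\sum_{i\in\mathcal S}\hat\varepsilon_{it}^2,\qquad \hat d_i^2=\frac1{T_1}\sum_{t\in\mathcal T}\frac{\hat\varepsilon_{it}^2}{\hat v_t^2}.
$$

(ii) Form the weights
$$
\hat\Omega=\operatorname{diag}(\hat v_t^{-2})-\sum_B\frac{\mathbf 1_B\mathbf 1_B^\top}{\sum_{t\in B}\hat v_t^2},\quad
\hat b=(\mathbf F^\top\hat\Omega\mathbf F)^{-1}\mathbf F^\top\hat\Omega\mathbf 1,\quad
\hat a=\hat\Omega(\mathbf 1-\mathbf F\hat b). \tag{3}
$$

(iii) Set $\hat\omega=\mathbf 1^\top\hat a$, $\ \hat\alpha_i=\hat\omega^{-1}\sum_{t\in\mathcal T}\hat a_tY_{it}$ and $t_i=\hat\omega^{1/2}\hat\alpha_i/\hat d_i$.

Equivalently, $\hat\alpha_i$ is the intercept of a regression with weights $\hat v_t^{-2}$ in which $\hat v_t^2$ enters as an extra factor, with a separate loading in each block. All these quantities are well defined with probability tending to one.

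**Theorem 1.** *Under Conditions (C1)–(C4), for arbitrary $\alpha$ and every $x$,*
$$
P\Big(\max_{i\in\mathcal S}\hat\omega(\hat\alpha_i-\alpha_i)^2/\hat d_i^2-2\log n+\log\log n\le x\Big)\to G(x).
$$

Our max-type statistic and its $p$-value are therefore
$$
T_{RM}=\max_{i\in\mathcal S}t_i^2-2\log n+\log\log n,\qquad p_{RM}=1-G(T_{RM}).
$$
Theorem 1 also shows that the intervals
$$\hat\alpha_i\pm\hat d_i\hat\omega^{-1/2}\{2\log n-\log\log n+G^{-1}(1-\gamma)\}^{1/2}$$
cover the alphas of all survivors with probability tending to $1-\gamma$. The critical value involves $n$, and not the unknown and possibly much larger $N$.

The power is governed by the constant
$$
J=\min_{b\in\mathbb R^p,\ \lambda\in\mathbb R}E\Big\{\frac{(1-b^\top f_t-\lambda v_t^2)^2}{v_t^2}\Big\}, \tag{4}
$$
which is positive under (C4).

**Theorem 2.** *Under Conditions (C1)–(C4), suppose that for some $r>1$,*
$$P\big(TJ\max_{i\in\mathcal S}\alpha_i^2/d_i^2\ge2r\log n\big)\to1.$$
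*Then $p_{RM}\to0$ in probability.*

## 3 Survivorship robust Cauchy combination test

For dense alternatives we use the same $t_i$ in the sum-type statistic
$$
T_{RS}=\frac{\sum_{i\in\mathcal S}(t_i^2-1)}{\sqrt{2\hat\tau}},\qquad
\hat\tau=\frac1{T_1(T_1-1)}\sum_{s\ne t\in\mathcal T}\Big(\sum_{i\in\mathcal S}\frac{\hat\varepsilon_{is}\hat\varepsilon_{it}}{\hat d_i^2\hat v_s\hat v_t}\Big)^2,
$$
with $p_{RS}=1-\Phi(T_{RS})$. A sum accumulates small biases, so we need one more condition.

- **(C5)** $P(\bar n\le T^{2-\epsilon})\to1$.

A similar restriction, $N=o(T^2)$, appears in Pesaran and Yamagata (2024) without any selection. Let $\mathbf R_{\mathcal S}$ be the submatrix of $\mathbf R$ indexed by $\mathcal S$.

**Proposition 3.1.** *Under Conditions (C1)–(C5), for arbitrary $\alpha$, $\hat\tau/\operatorname{tr}(\mathbf R_{\mathcal S}^2)\to1$ in probability.*

**Theorem 3.** *Under Conditions (C1)–(C5) and $H_0$,*
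$$P(T_{RS}\le x,\ T_{RM}\le y)\to\Phi(x)G(y).$$

Following Liu and Xie (2020) and Zhao et al. (2024), we combine the two $p$-values through
$$
T_{RC}=\tfrac12\big[\tan\{(\tfrac12-p_{RS})\pi\}\big]_++\tfrac12\big[\tan\{(\tfrac12-p_{RM})\pi\}\big]_+ .
$$
For $\gamma<1/2$, we reject when $T_{RC}$ exceeds the upper $\gamma$-quantile of $([Z_1]_++[Z_2]_+)/2$, where $Z_1,Z_2$ are independent standard Cauchy variables. By Theorem 3 the size tends to $\gamma$.

To describe the power, put
$$
\Delta_T=\frac{TJ\sum_{i\in\mathcal S}\alpha_i^2/d_i^2}{\sqrt{2\operatorname{tr}(\mathbf R_{\mathcal S}^2)}}.
$$

**Theorem 4.** *Under Conditions (C1)–(C5), for arbitrary $\alpha$,*
$$T_{RS}=Z_T+\{1+o_p(1)\}\Delta_T,$$
*where $Z_T$ converges in distribution to $N(0,1)$.*

If $\Delta_T$ converges in probability to a constant $\Delta$, the power of the sum-type test thus tends to $\Phi(\Delta-z_\gamma)$. Under (C1)–(C5), the combination test is consistent whenever $\Delta_T\to\infty$ in probability or the signal condition of Theorem 2 holds.

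## 4 Optimality and the cost of survivorship

We now show that $J$ cannot be replaced by a larger constant. Fix a process $(f_t,v_t)$ satisfying (C1) and a number $\theta\in(1,2)$. Call a sequence of models (1)–(2) with this process *admissible* if it satisfies (C2) with $\mathbf R=\mathbf I$ and $d_i=1$, satisfies (C3), and has $\bar n/T^\theta\to1$ in probability. The constants $K$ and $\epsilon$ may depend on the sequence.

We allow a test to observe $N$, $\mathcal S$, the survivors' returns, the factors and even the volatilities. It is *survivorship robust at level $\gamma$* if its rejection probability is at most $\gamma+o(1)$ along every admissible sequence with $\alpha=0$. Under (C4), our three tests have this property.

**Theorem 5.** *Assume (C1), and consider any test that is survivorship robust at level $\gamma$.*

*(i) If $J>0$ and $0<r<1$, there is an admissible sequence with $P(TJ\max_{i\in\mathcal S}\alpha_i^2\ge2r\log n)\to1$ along which the power is at most $\gamma+o(1)$.*

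*(ii) If $J>0$ and $\Delta>0$, there is an admissible sequence with $\Delta_T\to\Delta$ and $n/N\to1$ in probability along which the power is at most $\Phi(\Delta-z_\gamma)+o(1)$.*

*(iii) If $J=0$ and $C>0$, there are two admissible sequences, one with $\alpha=0$ and one with every $\alpha_i=C\sqrt{\log T/T}$, for which the total variation distance between the laws of the observations tends to zero. If $v_t$ is constant, the rules in the second sequence can be taken to be constant.*

Parts (i) and (ii) match Theorems 2 and 4. The proof of (ii) uses only models that lose a vanishing fraction of the securities, so even slight attrition of unknown form imposes the full cost.

Part (iii) applies to normal errors. Zero-alpha survivors then look like a randomly sampled panel with alphas $C\sqrt{\log T/T}$. Any test that is consistent against the latter panel must reject a true null hypothesis, for some monotone rules, with probability tending to one.

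The cost is explicit when $v_t$ is independent of $f_t$ and (C4) holds. Let $\mu_f$ and $\Sigma_f$ be the mean and covariance of $f_t$. Let $\mathrm{SR}^2=\mu_f^\top\Sigma_f^{-1}\mu_f$ be the squared Sharpe ratio of the factors, and let $\vartheta=E(v_t^2)E(v_t^{-2})>1$. Minimizing (4) over $\lambda$ leaves
$$(1-b^\top\mu_f)^2\{E(v_t^{-2})-1/E(v_t^2)\}+E(v_t^{-2})\,b^\top\Sigma_fb,$$
and minimizing over $b$ gives
$$
J^{-1}=E(v_t^2)\Big(\frac1{\vartheta-1}+\frac{\mathrm{SR}^2}{\vartheta}\Big). \tag{5}
$$
On a complete panel, the corresponding asymptotic variance is $E(v_t^2)(1+\mathrm{SR}^2)$ for least squares, and this quantity divided by $\vartheta$ for inverse-variance weighting. When $\mathrm{SR}=0$, or there are no factors, survivorship therefore removes exactly as much information as least squares uses.

Table 1: Efficiency relative to least squares on a complete panel, computed from (5) with $\mathrm{SR}=0$. The mixture is $0.8N(0,\Sigma)+0.2N(0,9\Sigma)$.

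| Errors | Normal | $t_6$ | $t_5$ | $t_4$ | $t_3$ | Mixture |
|---|---|---|---|---|---|---|
| Inverse-variance weights, complete panel | 1 | 1.50 | 1.67 | 2 | 3 | 2.14 |
| Optimal under unknown survival | 0 | 0.50 | 0.67 | 1 | 2 | 1.14 |
| Fraction retained | 0 | 0.33 | 0.40 | 0.50 | 0.67 | 0.53 |

For $t_\nu$ errors, $\vartheta=\nu/(\nu-2)$, and the fraction retained at $\mathrm{SR}=0$ is $2/\nu$. If $\vartheta\ge2$, then by (5), at every Sharpe ratio, our estimator on the survivors is at least as precise as least squares on a complete panel. This includes $t_\nu$ errors with $2<\nu\le4$.

## 5 Conclusion

Common volatility makes it possible to test alpha on a panel of survivors without modelling survival. The constant $J$ measures the information that remains, and a weighted regression attains it for both sparse and dense alternatives.

The results have limits. They use conditionally normal errors and more survivors than periods. Rules that rank a security against the realized returns of the others are not covered, so (2) only approximates index membership. Alphas must be constant in time, since a premium proportional to $v_t^2$ is removed together with the bias. The size and power results are asymptotic, and we report no simulations or data analysis. In particular, we do not claim that survivorship explains the rejections found by Zhao et al. (2024).

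## Appendix A Proofs of all theorems

We use three standard facts about normal variables.

- **(G1)** A polynomial $\varphi$ of degree $d$ in jointly normal variables satisfies $\|\varphi\|_{L^k}\le k^{d/2}\|\varphi\|_{L^2}$ for $k\ge2$ (Janson, 1997). Hence the largest absolute value of $T^C$ such polynomials of bounded degree is $\prec$ their largest $L^2$ norm.
- **(G2)** An $\ell$-Lipschitz function $\varphi$ of a standard normal vector satisfies $\operatorname{var}\varphi\le\ell^2$ and $P(|\varphi-E\varphi|>x)\le2e^{-x^2/(2\ell^2)}$ (Ledoux, 2001).
- **(G3)** The operator norm of an $a\times b$ standard normal matrix exceeds $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).

The first lemma is a special case of Theorems 1–3 of Feng, Jiang, Li and Liu (2022).

**Lemma 1.** *Let $X\sim N(0,\mathbf R_n)$, where $\mathbf R_n$ is an $n\times n$ correlation matrix with eigenvalues in $[K^{-1},K]$. As $n\to\infty$, the joint distribution function of $(\|X\|^2-n)/\sqrt{2\operatorname{tr}(\mathbf R_n^2)}$ and $\|X\|_\infty^2-2\log n+\log\log n$ tends to $\Phi(x)G(y)$.*

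The next lemma is the main tool. Fix $v_1,\dots,v_T>0$. Call a measurable $q:\mathbb R^T\to[0,1]$ *monotone* if $q(w+x)\ge q(w)$ whenever $e_s^\top x\ge0$ for all $s$. Given $(f,v)$, the cumulative return $S_{is}$ is a constant plus $d_i\Lambda_s^{1/2}e_s^\top W_i$. Each rule in (C3) is therefore a monotone function of $W_i$, which we write as $q_i(W_i)$.

**Lemma 2.** *Let $W\sim N(0,\mathbf I_T)$, let $q$ be monotone, and put $\bar q=Eq(W)$. Let $k\ge\max(2,\log T)$ and $\rho=\bar q+e^{-k}$. For a unit vector $u$, put $X=u^\top W$ and $W^\perp=W-Xu$. There are absolute constants $C,c_0>0$ such that the following hold.*

*(i) If $\bar q>0$, then $|E\{q(W)X\}|\le\kappa\delta(u)\bar q\sqrt{2\log(1/\bar q)}$.*

*(ii) If $\mathbf A$ is symmetric and $Q=W^\top\mathbf AW-\operatorname{tr}\mathbf A$, then*
$$
|E\{q(W)Q\}|\le C\rho\kappa k\max_s\|\mathbf Ae_s\|,\qquad |E\{q(W)X^2Q\}|\le C\rho\kappa k^2\|\mathbf A\|_{op}.
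$$

*(iii) If $\kappa k^2\delta(u)\le c_0$ and $|x|\le k$, then $E|q(W^\perp+xu)-q(W^\perp)|\le C\rho\kappa k^2\delta(u)$.*

*Proof.* By Hölder's inequality, every random variable $\varphi$ satisfies
$$
E\{q(W)|\varphi|\}\le\bar q^{\,1-1/k}\|\varphi\|_{L^k}\le e\rho\|\varphi\|_{L^k}. \tag{6}
$$
Define $g_t=(\Lambda_t^{1/2}-\Lambda_{t-1}^{1/2})/v_t$, with $\Lambda_0=0$. Then $e_s^\top g=1$ for every $s$. We have $g_1=1$. For $t\ge2$, the Cauchy–Schwarz inequality applied to $\int_{\Lambda_{t-1}}^{\Lambda_t}(2\sqrt x)^{-1}dx$ gives $g_t^2\le\frac14\log(\Lambda_t/\Lambda_{t-1})$. Hence $\|g\|\le\kappa$.

In (i) and (ii) we may assume that $q$ is smooth with bounded derivatives. Indeed, its convolutions with normal kernels of shrinking variance are monotone and converge to $q$ almost everywhere. For any vector $x$, both $\delta(x)g+x$ and $\delta(x)g-x$ have nonnegative inner products with every $e_s$. Therefore, at every point,
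$$
|x^\top\nabla q|\le\delta(x)\,g^\top\nabla q. \tag{7}
$$

(i) Gaussian integration by parts and (7) give
$$|E(qX)|=|E(u^\top\nabla q)|\le\delta(u)E(q\,g^\top W).$$
By Jensen's inequality, $\exp\{\lambda E(q\,g^\top W)/\bar q\}\le e^{\lambda^2\kappa^2/2}/\bar q$ for all $\lambda>0$. Optimizing over $\lambda$ proves (i).

(ii) For $j\in\{0,1\}$, integration by parts gives
$$
E(qX^{2j}Q)=E\{X^{2j}(\mathbf AW)^\top\nabla q\}+2jE(qX\,u^\top\mathbf AW).
$$
By (6), the last term is at most $Cj\rho k\|\mathbf A\|_{op}$ in absolute value. Put $\varphi=X^{2j}\delta(\mathbf AW)$. By (7) and a second integration by parts, the absolute value of the first term is at most
$$
E(\varphi\,g^\top\nabla q)=E\{q(\varphi\,g^\top W-g^\top\nabla\varphi)\}.
$$
Let $a=\max_s\|\mathbf Ae_s\|\le\|\mathbf A\|_{op}$. The function $\delta(\mathbf AW)$ is $a$-Lipschitz. It is the largest absolute value of $T\le e^k$ centred normal variables with variances at most $a^2$, so its $L^{4k}$ norm is at most $Ca\sqrt k$. Hölder's inequality now gives $\|\varphi\,g^\top W-g^\top\nabla\varphi\|_{L^k}\le Ca\kappa k^{1+j}$, and (6) proves (ii).

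(iii) Let $g'=g-(u^\top g)u$ and $y=2k\delta(u)$. For small $c_0$, we have $e_s^\top g'\ge1-\kappa\delta(u)\ge1/2$ for all $s$. Thus, for $|x|\le k$, both $q(W^\perp+xu)$ and $q(W^\perp)$ lie between $q(W^\perp-yg')$ and $q(W^\perp+yg')$.

The vector $W^\perp$ is standard normal on the orthogonal complement of $u$, which contains $g'$. The expected difference of the two bounds therefore equals
$$
2e^{-y^2\|g'\|^2/2}E\{q(W^\perp)\sinh(y\,g'^\top W^\perp)\}.
$$
Since $|\sinh z|\le|z|e^{|z|}$ and $y\kappa\sqrt k\le1$, the $L^k$ norm of the hyperbolic sine is at most $Cy\kappa\sqrt k$. As in (6), the expected difference is at most $C\rho'\kappa k^2\delta(u)$, where $\rho'=Eq(W^\perp)+e^{-k}$.

Finally, $X$ is independent of $W^\perp$, so
$$\rho'\le\rho+Cc_0\rho'+P(|X|>k)\le2\rho+Cc_0\rho'.$$
For small $c_0$ this gives $\rho'\le4\rho$, which proves (iii). $\square$

**Lemma 3.** *Under (C2), $\operatorname{var}\sum_i\varphi_i(W_i,U_i)\le K\sum_iE\varphi_i^2$ for all square integrable $\varphi_i$.*

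*Proof.* Expand $E(\varphi_i\mid W_i)=\sum_\nu c_{i\nu}H_\nu(W_i)$ in orthonormal Hermite polynomials. We have $E\{H_\nu(W_i)H_{\nu'}(W_j)\}=\mathbb 1(\nu=\nu')R_{ij}^{|\nu|}$. By Schur's inequality, every positive integer entrywise power of $\mathbf R$ has operator norm at most $K$. Hence
$$\operatorname{var}\sum_iE(\varphi_i\mid W_i)\le K\sum_i\operatorname{var}E(\varphi_i\mid W_i).$$
The $\varphi_i$ are independent given $W$, so the rest of the variance is $\sum_iE\operatorname{var}(\varphi_i\mid W_i)$. $\square$

### A.1 Proof of Proposition 2.1

Part (i) is Lemma 2(i). For (ii), choose $s$ with $|e_s^\top u|=\delta(u)$, put $Z=e_s^\top W_i$, and use the rule $\mathbb 1(Z>z_q)$. Then $X_i$ is $(e_s^\top u)Z$ plus an independent $N(0,1-\delta(u)^2)$ variable. The claims follow from $E(Z\mid Z>z_q)=\phi(z_q)/q$ and $E(Z^2\mid Z>z_q)=1+z_q\phi(z_q)/q$. $\square$

### A.2 Proof of Theorem 1

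Vectors and matrices indexed by $\mathcal T$ are extended by zeros when needed. Let $\mathbf V=\operatorname{diag}(v_t)$, $\tilde f_t=(1,f_t^\top)^\top$ and $\tilde{\mathbf F}=(\mathbf 1,\mathbf F)$. Define $\Omega,b,a$ by (3) with $v_t$ in place of $\hat v_t$, and let $\omega=\mathbf 1^\top a$ and $h=\mathbf 1-\mathbf Fb$. Since $\mathbf V\Omega\mathbf V$ is an orthogonal projection,
$$
\mathbf F^\top a=0,\qquad \omega=h^\top\Omega h=\|\mathbf Va\|^2. \tag{8}
$$
The same identities hold for the estimated quantities.

**Step 1: the factor and volatility paths.** By the Borel–Cantelli lemma and the ergodic theorem, almost surely,
$$
\max_{t\le T}v_t^{-1}\prec1,\quad \max_{t\le T}v_t=O(T^{1/2-c}),\quad \Lambda_T\asymp T,\quad \Lambda_{T_0}\asymp T_0,\quad \sum_{t\le T}v_t^{-2}=O(T), \tag{9}
$$
and $T^{-1}\tilde{\mathbf F}^\top\tilde{\mathbf F}$ has a positive definite limit. With bars denoting block averages,
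$$
T^{-1}\tilde{\mathbf F}^\top\Omega\tilde{\mathbf F}=\frac1T\sum_{t\in\mathcal T}\frac{\tilde f_t\tilde f_t^\top}{v_t^2}-\frac mT\sum_B\frac{\overline{\tilde f}_B\,\overline{\tilde f}_B^{\top}}{\overline{v^2}_B}.
$$
The block terms are identically distributed and converge in probability as $m\to\infty$. Their norms are at most $C\,\overline{v^{-2}}_B$, which is bounded in $L^2$, so they also converge in $L^1$. Hence, in probability,
$$
T^{-1}\tilde{\mathbf F}^\top\Omega\tilde{\mathbf F}\to\mathbf H=E(\tilde f_t\tilde f_t^\top/v_t^2)-E(\tilde f_t)E(\tilde f_t)^\top/E(v_t^2). \tag{10}
$$
We have $y^\top\mathbf Hy=\min_\lambda E\{(y^\top\tilde f_t-\lambda v_t^2)^2/v_t^2\}$, so $\mathbf H$ is positive definite by (C4).

All our claims concern limits of probabilities. By passing to almost surely convergent subsequences and using dominated convergence, it suffices to prove them conditionally on paths along which these limits hold and the bounds on $\bar n$ hold eventually. We do so throughout Sections A.2–A.6. Then $\|h\|_\infty\le C$, $\omega/T\to J$ and $\kappa\prec1$.

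Put $u=\mathbf Va/\omega^{1/2}$, a unit vector by (8). For $t\in B$,
$$v_t^2a_t=h_t-v_t^2\sum_{s\in B}h_s\Big/\sum_{s\in B}v_s^2.$$
Thus $|v_ta_t|\le Cm/v_t$. The numbers $v_t^2a_t$ sum to zero over each block, so their partial sums are at most $Cm$ in absolute value. They vanish up to time $T_0$. Consequently
$$
\|u\|_\infty\prec T^{-1/2},\qquad \delta(u)\le Cm(\omega\Lambda_{T_0})^{-1/2}\prec T^{-1}. \tag{11}
$$

**Step 2: decoupling the survivors from the statistic.** Apply Lemma 2 with $k=\log N$ and $\rho_i=\bar q_i+1/N$, so that $\sum_i\rho_i=\bar n+1$. Define
$$X_i=u^\top W_i,\qquad W_i^\perp=W_i-X_iu,\qquad \mathcal S'=\{i:U_i\le q_i(W_i^\perp)\}.$$
The vector $(X_i)_{i\le N}$ is $N(0,\mathbf R)$ and is uncorrelated with all the $W_j^\perp$. It is therefore independent of $\mathcal S'$.

Let $\mathcal D$ be the symmetric difference of $\mathcal S$ and $\mathcal S'$. By Lemma 2(iii) and (11),
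$$
P(i\in\mathcal D\mid X_i=x)\prec\rho_i/T\quad\text{uniformly in $i$ and }|x|\le k. \tag{12}
$$
Since $P(\max_i|X_i|>k)\to0$, it follows that
$$
|\mathcal D|\prec\bar n/T. \tag{13}
$$
Lemma 3 gives $\operatorname{var}(n)\le K\bar n$. Hence $n/\bar n$ and $|\mathcal S'|/\bar n$ tend to one in probability.

Principal submatrices of $\mathbf R$ have eigenvalues in $[K^{-1},K]$, so Lemma 1 applies to $(X_i)_{i\in\mathcal S'}$ given $\mathcal S'$. In particular, $\max_{\mathcal S'}X_i^2$ exceeds $x_0=2\log\bar n-2\log\log\bar n$ with probability tending to one. By (12),
$$
P(x_0<X_i^2\le k^2\text{ for some }i\in\mathcal D)\prec(\bar n/T)e^{-x_0/2}\prec T^{-1}.
$$
Thus the maxima over $\mathcal S$ and $\mathcal S'$ coincide with probability tending to one, and
$$
P\Big(\max_{i\in\mathcal S}X_i^2-2\log n+\log\log n\le x\Big)\to G(x). \tag{14}
$$

**Step 3: the volatility estimates.** Let $\mathbf P$ be the projection onto the columns of $\tilde{\mathbf F}$. Its entries satisfy $|P_{ts}|\le C/T$. Let $\mathbf L=\mathbf I-\mathbf V^{-1}\mathbf P\mathbf V$, with rows $\ell_t^\top$ for $t\in\mathcal T$. Then $\hat\varepsilon_{it}=d_iv_t\tilde W_{it}$, where $\tilde W_{it}=\ell_t^\top W_i$. Row $t$ of $\mathbf V^{-1}\mathbf P\mathbf V$ has squared norm at most $C/(Tv_t^2)$. By (9), uniformly in $t\in\mathcal T$,
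$$
\|\mathbf L-\mathbf I\|_F\le C,\qquad \|\ell_t\|^2-1\prec T^{-1},\qquad \delta(\ell_t)\le\frac{v_t}{\Lambda_{T_0}^{1/2}}+\frac{C}{T^{1/2}v_t}=O(T^{-c}). \tag{15}
$$

Put $y_{it}=\tilde W_{it}^2-1$ and define
$$
\zeta^{(0)}_t=\bar n^{-1}\sum_iI_id_i^2y_{it},\qquad \zeta^{(1)}_t=\bar n^{-1}\sum_iI_iX_i^2y_{it}.
$$
Let $w$ be nonrandom with $\|w\|_\infty\le1$, and let $\mathbf A=\mathbf L^\top\operatorname{diag}(w)\mathbf L$. By (15), $\|\mathbf A\|_{op}\le C$, and $\sum_tw_ty_{it}$ differs from $W_i^\top\mathbf AW_i-\operatorname{tr}\mathbf A$ by a constant that is $\prec1$. Lemma 2(ii) and (6) give $E(w^\top\zeta^{(j)})\prec1$ uniformly in $w$. That is, $\|E\zeta^{(j)}\|_1\prec1$ for $j=0,1$. Taking $\mathbf A=\ell_t\ell_t^\top$ in the first bound of Lemma 2(ii) gives $\|E\zeta^{(0)}\|_\infty=O(T^{-c})$.

For a polynomial $\varphi$ of degree at most four and bounded constants $c_i$, Lemma 3, (6) and (G1) give
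$$\operatorname{var}\sum_ic_iI_i\varphi(W_i)\prec\bar n\,E\varphi(W_1)^2.$$
Hence both $\operatorname{var}(w^\top\zeta^{(j)})$ and $\sum_t\operatorname{var}\zeta_t^{(j)}$ are $\prec T/\bar n\le T^{-\epsilon}$. Using $\|x\|^2\le\|x\|_1\|x\|_\infty$ for the means, we obtain
$$
\|\zeta^{(0)}\|=O_p(T^{-c}),\qquad \|\zeta^{(1)}\|\prec1,\qquad w^\top\zeta^{(j)}\prec1. \tag{16}
$$

Let $\bar d^2=n^{-1}\sum_{\mathcal S}d_i^2$. Then $\hat v_t^2=\bar d^2v_t^2(1+\xi_t)$, where $\xi=\bar n\zeta^{(0)}/(n\bar d^2)$. The quantities $\hat\alpha_i$, $\hat\omega/\hat d_i^2$ and $\hat\tau$ do not change when all $\hat v_t$ are multiplied by the same number. We may therefore take $\hat v_t^2=v_t^2(1+\xi_t)$. By (16),
$$
\|\xi\|=O_p(T^{-c}),\qquad w^\top\xi\prec\|w\|_\infty\quad\text{for nonrandom }w. \tag{17}
$$

**Step 4: the estimated weights and scales.** Work on the event $\|\xi\|\le1/2$. For $t\in B$ and any $x$, definition (3) gives
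$$
v_t|\{(\hat\Omega-\Omega)x\}_t|\le Cmv_t^{-1}\|x\|_\infty\max_{s\in B}|\xi_s|.
$$
Therefore $\|\mathbf V(\hat\Omega-\Omega)x\|\prec\|x\|_\infty\|\xi\|$, uniformly in $x$. Since $\|\mathbf V^{-1}\tilde{\mathbf F}\|_F=O(T^{1/2})$, it follows that $\|\tilde{\mathbf F}^\top(\hat\Omega-\Omega)\tilde{\mathbf F}\|_{op}\prec T^{1/2}\|\xi\|$. By (10), $\|\hat b-b\|\prec T^{-1/2}\|\xi\|$. Now
$$\hat a-a=(\hat\Omega-\Omega)(\mathbf 1-\mathbf F\hat b)-\Omega\mathbf F(\hat b-b),$$
and $\|\mathbf V\Omega\mathbf F\|_{op}=O(T^{1/2})$. Hence $\|\mathbf V(\hat a-a)\|\prec\|\xi\|$. With $\hat u=\mathbf V\hat a/\|\mathbf V\hat a\|$, this yields
$$
\|\hat u-u\|=O_p(T^{-1/2-c}). \tag{18}
$$

By (8), $\chi:=\hat\omega/\|\mathbf V\hat a\|^2=1+\sum_t\hat u_t^2\xi_t$. By (11), (17) and (18),
$$
|\chi-1|\le\Big|\sum_tu_t^2\xi_t\Big|+\|\hat u+u\|_\infty\|\hat u-u\|\|\xi\|\prec T^{-1},\qquad \hat\omega/\omega-1\prec T^{-1/2}. \tag{19}
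$$
Next, $s_i^2:=\hat d_i^2/d_i^2$ satisfies
$$
s_i^2-1=\frac1{T_1}\sum_t\frac{y_{it}-\xi_t}{1+\xi_t}=\frac1{T_1}\sum_ty_{it}-\frac1{T_1}\sum_t\frac{\xi_t\tilde W_{it}^2}{1+\xi_t}. \tag{20}
$$
The first term on the right has $L^2$ norm $O(T^{-1/2})$. Also $\max_{i,t}\tilde W_{it}^2\prec1$ and $\|\xi\|_1\le T^{1/2}\|\xi\|$. By (G1),
$$
\max_i|s_i^2-1|\prec T^{-1/2}. \tag{21}
$$

**Step 5: conclusion.** Put $\hat X_i=\hat u^\top W_i$. Because $\mathbf F^\top\hat a=0$,
$$
t_i^\circ:=\hat\omega^{1/2}(\hat\alpha_i-\alpha_i)/\hat d_i=\hat X_i/(\chi^{1/2}s_i).
$$
Since $\max_{i\le N}\|W_i\|\prec T^{1/2}$, (18) gives $\max_{i\le N}|\hat X_i-X_i|=O_p(T^{-c})$. Together with (19) and (21), this shows that
$$
\max_{i\in\mathcal S}|t_i^\circ-X_i|=O_p(T^{-c}). \tag{22}
$$
As $\max_i|X_i|\prec1$, the theorem follows from (14). $\square$

### A.3 Proof of Theorem 2

Relabel the securities so that $|\alpha_i|/d_i$ is nonincreasing, and let $i^*=\min\mathcal S$. Let $j$ be the first index with $\sum_{i\le j}\bar q_i\ge\log T$. By Lemma 3 and Chebyshev's inequality, $P(i^*\le j)\to1$.

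Since $\sum_{i\le j}\rho_i\le\log T+2$, (12) shows that $\mathcal D$ contains no index $i\le j$, with probability tending to one. Hence $P(i^*=\min\mathcal S')\to1$. The set $\mathcal S'$ is independent of the $X_i$, so (22) shows that $t^\circ_{i^*}$ is asymptotically $N(0,1)$. By (19) and (21),
$$
|t_{i^*}|\ge\{1-o_p(1)\}(TJ)^{1/2}|\alpha_{i^*}|/d_{i^*}-O_p(1)\ge\{1-o_p(1)\}\sqrt{2r\log n}.
$$
Since $r>1$, $T_{RM}\to\infty$ in probability. $\square$

### A.4 Proof of Proposition 3.1

Under (C5), any quantity that is $\prec\bar n/T$ is $o_p(\bar n^{1/2})$. We use this repeatedly.

For a set $\mathcal A$ of securities, let $\mathbf W_{\mathcal A}=(W_{it})_{i\in\mathcal A,t\in\mathcal T}$. There are at most $(N+1)^{2\bar n}$ sets with $|\mathcal A|\le2\bar n$. By (G3) and a union bound, with probability at least $1-e^{-\bar n}$,
$$
\max_{|\mathcal A|\le2\bar n}\|\mathbf W_{\mathcal A}\|_{op}\le M:=C(\bar n\log N)^{1/2}. \tag{23}
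$$
For $z\in\mathbb R^N$, define $\Psi(z)\ge0$ by
$$
\Psi(z)^2=\frac1{T_1(T_1-1)}\sum_{s\ne t\in\mathcal T}\Big(\sum_iz_iW_{is}W_{it}\Big)^2.
$$
Then $E\Psi(z)^2=z^\top(\mathbf R\circ\mathbf R)z\le K\|z\|^2$.

Fix $z\in\{-1,0,1\}^N$ with support $\mathcal A$ of size at most $2\bar n$. On the convex set $\{\|\mathbf W_{\mathcal A}\|_{op}\le M\}$, the function $\Psi(z)$ is $CM/T$-Lipschitz in the Frobenius norm. Let $\tilde\Psi(z)$ be its value at the nearest point of this set. Then $\tilde\Psi(z)$ is a $CM/T$-Lipschitz function of the standard normal matrix $\mathbf R_{\mathcal A}^{-1/2}\mathbf W_{\mathcal A}$.

The variables $\Psi(z)$ and $\tilde\Psi(z)$ agree on the event (23), and their fourth moments are at most $T^C$. Their second moments therefore differ by $o(1)$, uniformly in $z$. Apply (G2) and take a union bound over the at most $(2N+1)^{2\bar n}$ such vectors. This gives
$$
\max_z\big|\Psi(z)-\{z^\top(\mathbf R\circ\mathbf R)z\}^{1/2}\big|\prec\bar n/T.
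$$
Hence the quadratic form $\mathcal Q(z)=\Psi(z)^2-z^\top(\mathbf R\circ\mathbf R)z$ is $o_p(\bar n)$, uniformly over these $z$.

The associated bilinear form attains its largest absolute value on $[-1,1]^{\mathcal A}\times[-1,1]^{\mathcal A}$ at sign vectors $x,y$. There it equals $\mathcal Q\{(x+y)/2\}-\mathcal Q\{(x-y)/2\}$. So $\mathcal Q(z)=o_p(\bar n)$ uniformly over all $z\in[-2,2]^N$ with at most $2\bar n$ nonzero entries.

Take $z_i=I_i/s_i^2$. By (21) and $\operatorname{tr}(\mathbf R_{\mathcal S}^2)\ge n$, we get $\Psi(z)^2=\{1+o_p(1)\}\operatorname{tr}(\mathbf R_{\mathcal S}^2)$. By (15) and (23), replacing $W_{it}$ by $\tilde W_{it}$ changes $\Psi(z)$ by at most $CM^2/T\prec\bar n/T$. Finally, dividing term $(s,t)$ by $(1+\xi_s)(1+\xi_t)$ changes the sum by a factor $1+o_p(1)$ and produces $\hat\tau$. $\square$

### A.5 Proof of Theorem 3

We prove the joint limit for the statistics formed from the $t_i^\circ$, with $\alpha$ arbitrary. Under $H_0$ these are $T_{RS}$ and $T_{RM}$.

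By (13), the sums of $X_i^2-1$ over $\mathcal S$ and over $\mathcal S'$ differ by a quantity that is $\prec\bar n/T$. Since $\sum_jR_{ij}^2\le K$, we also have $|\operatorname{tr}\mathbf R_{\mathcal S}^2-\operatorname{tr}\mathbf R_{\mathcal S'}^2|\le2K|\mathcal D|$. In view of Lemma 1, Step 2, (22) and Proposition 3.1, it remains to prove that
$$
\sum_{i\in\mathcal S}\big\{\hat X_i^2/(\chi s_i^2)-X_i^2\big\}=o_p(\bar n^{1/2}). \tag{24}
$$
By (19), replacing $\chi$ by one causes an error $\prec\bar n/T$.

Next we replace $\hat X_i$ by $X_i$. By (18) and (23),
$$
\sum_{i\in\mathcal S}(\hat X_i-X_i)^2\prec\bar n/T. \tag{25}
$$
Consider the cross term $\sum_{\mathcal S}X_i(\hat X_i-X_i)/s_i^2$. By (21), (25) and the Cauchy–Schwarz inequality, we may replace $s_i^2$ by one. By (13), we may then replace $\mathcal S$ by $\mathcal S'$. Each step causes an error $\prec\bar n/T$. What remains is
$$
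(\hat u-u)^\top u\sum_{i\in\mathcal S'}X_i^2+(\hat u-u)^\top\sum_{i\in\mathcal S'}X_iW_i^\perp.
$$
The first part is $\prec\bar n/T$, because $(\hat u-u)^\top u=-\|\hat u-u\|^2/2$. Given all $W_i^\perp$ and $U_i$, the expected squared norm of $\sum_{\mathcal S'}X_iW_i^\perp$ is at most $K\sum_{\mathcal S'}\|W_i^\perp\|^2\prec\bar nT$. By (18), the second part is $O_p(T^{-c}\bar n^{1/2})$.

It remains to bound $\sum_{\mathcal S}X_i^2(s_i^{-2}-1)$. By (21), it equals $-\sum_{\mathcal S}X_i^2(s_i^2-1)$ up to an error $\prec\bar n/T$. By (20),
$$
\sum_{i\in\mathcal S}X_i^2(s_i^2-1)=\frac{\bar n}{T_1}\sum_t\frac{x_t}{1+\xi_t},\qquad x=\zeta^{(1)}-\xi\,\bar n^{-1}\sum_{i\in\mathcal S}X_i^2.
$$
By (16) and (17), the sum over $t$ is at most $|\mathbf 1^\top x|+2\|x\|\|\xi\|\prec1$ in absolute value. This proves (24). $\square$

### A.6 Proof of Theorem 4

Let $\mu_i=\omega^{1/2}\alpha_i/d_i$ and $\Gamma=\sum_{\mathcal S}\mu_i^2$. By (19) and (21), $t_i=t_i^\circ+\mu_i(1+\eta_i)$ with $\max_{\mathcal S}|\eta_i|\prec T^{-1/2}$. By (19), (21) and (25), $\sum_{\mathcal S}(t_i^\circ-X_i)^2\prec\bar n/T$. The Cauchy–Schwarz inequality gives
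$$
\sum_{\mathcal S}t_i^2=\sum_{\mathcal S}(t_i^\circ)^2+\{1+o_p(1)\}\Gamma+2\sum_{\mathcal S}X_i\mu_i+\mathcal R,\qquad \mathcal R\prec(\Gamma\bar n/T)^{1/2}.
$$
Under (C5), $\mathcal R=o_p(\Gamma+\bar n^{1/2})$.

In $\sum_{\mathcal S}X_i\mu_i$, the terms with $|\mu_i|>k^2$ contribute at most $\Gamma/k$ on the event $\max_i|X_i|\le k$. For the other terms, replacing $\mathcal S$ by $\mathcal S'$ costs at most $k^3|\mathcal D|$. Given $\mathcal S'$, the resulting sum is centred normal. Its variance is at most $K\sum_{\mathcal S'}\mu_i^2\mathbb 1(|\mu_i|\le k^2)\le K(\Gamma+k^4|\mathcal D|)$. By (13), $\sum_{\mathcal S}X_i\mu_i=o_p(\Gamma+\bar n^{1/2})$.

The theorem now follows from Section A.5, Proposition 3.1 and $\omega/T\to J$. $\square$

### A.7 Proof of Theorem 5

We embed a normal means problem in the survivors' data. We then use the classical sparse and dense mixtures for that problem (Ingster and Suslina, 2003).

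**The embedding.** Let $(b_0,\lambda_0)$ attain the minimum in (4), and put $\psi_t=(1-b_0^\top f_t-\lambda_0v_t^2)/v_t$. Then $\|\psi\|^2/T\to J$ almost surely. Let $n_*=T^\theta$, and let $\bar\alpha>0$ satisfy $\bar\alpha=O(\sqrt{\log T/T})$. Define
$$
\sigma=2|\lambda_0|\bar\alpha\{2TE(v_t^2)\}^{1/2},\qquad q_*=\exp\big(-\sigma^2/2-2\sigma\sqrt{\log n_*}\big),\qquad N=\lceil n_*/q_*\rceil.
$$
Since $\sigma=O(\sqrt{\log T})$, $N$ is at most a power of $T$. For any $\alpha$ with $\|\alpha\|_\infty\le\bar\alpha$, set
$$\beta_i=-\alpha_ib_0,\qquad \lambda_i=|\lambda_0|\bar\alpha-\lambda_0\alpha_i\ge0,\qquad \sigma_i=\lambda_i\Lambda_T^{1/2},$$
$$
q_i=\min\Big\{1,\ q_*\exp\Big(\lambda_i\sum_{t\le T}\varepsilon_{it}-\sigma_i^2/2\Big)\Big\}.
$$
This rule is a nondecreasing function of $S_{iT}$.

Without the truncation at one, $q_i$ times the density of $W_i$ would equal $q_*$ times the $N(\lambda_iv,\mathbf I_T)$ density, where $v=(v_1,\dots,v_T)^\top$. Call this the ideal model. In it, each security survives independently with probability $q_*$. Given $(f,v)$ and $\mathcal S$, the survivors are independent, with
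$$
(Y_{it}/v_t-|\lambda_0|\bar\alpha v_t)_{t\le T}\sim N(\alpha_i\psi,\mathbf I_T). \tag{26}
$$

The event $\Lambda_T\le2TE(v_t^2)$ has probability tending to one, and on it $\sigma_i\le\sigma$. The truncation is then active only if $e_T^\top W_i-\sigma_i>2\sqrt{\log n_*}$. Under $N(\lambda_iv,\mathbf I_T)$ this has probability at most $n_*^{-2}$. The total variation distance between the actual and ideal laws of the observations is therefore at most $Nq_*n_*^{-2}+o(1)=o(1)$, uniformly in $\alpha$. The same bound shows that $\bar n/n_*\to1$ in probability, so all these sequences are admissible.

We may thus work in the ideal model, where the law of $(f,v,\mathcal S)$ does not depend on $\alpha$. If $J>0$, project the vector in (26) on $\psi/\|\psi\|$. Given $(f,v,\mathcal S)$, the projections $Z_i\sim N(\alpha_i\|\psi\|,1)$, $i\in\mathcal S$, are independent and sufficient. Write $\mu=\bar\alpha\|\psi\|$.

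**Part (i).** Choose $\bar\alpha$ by $TJ\bar\alpha^2=(1+r)\log n_*$. Draw the $\alpha_i$ independently, equal to $\bar\alpha$ with probability $p_*=n_*^{-1}\log n_*$ and zero otherwise. For some $r'<1$, we have $\mu^2\le2r'\log n_*$ and $n\le2n_*$ with probability tending to one.

Choose $s\in(0,1)$ with $(1+s)r'<1$. Let $L=\exp(\mu Z-\mu^2/2)$, where $Z\sim N(0,1)$. For $x\ge-1$ we have $(\sqrt{1+x}-1)^2\le|x|^{1+s}$. The conditional squared Hellinger distance between the null law and the mixture is thus at most
$$
np_*^{1+s}E|L-1|^{1+s}\le2n_*p_*^{1+s}\big(1+n_*^{s(1+s)r'}\big)\to0.
$$
The power averaged over $\alpha$ is therefore at most $\gamma+o(1)$.

With probability tending to one, the drawn $\alpha$ has at least $Np_*/2$ nonzero entries. For each $T$ we can therefore fix such an $\alpha$ with power at most $\gamma+o(1)$. Since $Np_*q_*\ge\log n_*$, at least one security with nonzero alpha survives with probability tending to one. As $1+r>2r$, this proves (i).

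**Part (ii).** Choose $\bar\alpha$ by $TJ\bar\alpha^2=\Delta(2/n_*)^{1/2}$, and draw $\alpha_i=\pm\bar\alpha$ with independent fair signs. Then $\sigma=O(n_*^{-1/4})$ and $q_*\to1$. For every choice of signs, $\Delta_T\to\Delta$ and $n/N\to1$ in probability. Also $n\mu^4/2\to\Delta^2$.

Under the null, the log likelihood ratio of the mixture is
$$
\sum_{\mathcal S}\{\log\cosh(\mu Z_i)-\mu^2/2\}=\frac{\mu^2}2\sum_{\mathcal S}(Z_i^2-1)-\frac{\mu^4}{12}\sum_{\mathcal S}Z_i^4+O_p(n\mu^6),
$$
which converges in distribution to $N(-\Delta^2/2,\Delta^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, the average power is at most $\Phi(\Delta-z_\gamma)+o(1)$. For each $T$, fix signs whose power does not exceed the average.

**Part (iii).** If $J=0$, then $\psi=0$ almost surely, so the ideal law does not depend on $\alpha$. Take $\bar\alpha=C\sqrt{\log T/T}$, and compare $\alpha=0$ with $\alpha_i\equiv\bar\alpha$. If $v_t$ is constant, we may take $b_0=0$ and $\lambda_0=v_t^{-2}$. In the second sequence we then have $\lambda_i=0$ and $q_i\equiv q_*$. $\square$
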